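# A Short Proof of the Exactness Criterion for Kikuchi Approximation Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kikuchi method approximates the marginals and the partition function of a product distribution by minimizing a free energy defined on a poset of regions. For totally connected posets, Pakzad and Anantharam showed that the method is exact when the *minimal graph* of the poset has no loops, that this happens precisely when a junction tree exists, and that otherwise the method is inexact for almost all kernels. We give a short proof of this theorem, including the characterization of exact entropy formulas and the version with prescribed zeros. The main step is a single inclusion–exclusion identity. It forces the coefficient of each region in an exact entropy formula to be one minus its number of parents in the minimal graph. Summing the coefficients then shows that the graph is a forest.

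## 1 Introduction

Many computations in statistical physics, decoding and inference ask for the marginals of a product of local functions. The method of (Kikuchi, 1951) treats this as a variational problem, and replaces the joint entropy by a weighted sum of the entropies of small sets of variables, called regions. Very simple distributions can reveal that this replacement is inexact.

**Example 1.** Place nine bits on a $3\times3$ grid. Take as regions the four unit squares with weight $1$, the four edges at the centre with weight $-1$, and the centre with weight $1$. If all nine bits copy one fair coin, the weighted sum is $4-4+1=1$ bit, which is correct. If the centre is frozen and the other eight bits copy the coin, the sum is $4-4=0$, although the entropy is still one bit. □

The general situation was determined in (Pakzad and Anantharam, 2003), cited below as [PA]: generically, the method is exact if and only if the maximal regions can be put on a junction tree. The difficult direction starts from tests like those of Example 1, which give linear equations for the weights. From these equations one must deduce that the minimal graph has no loops.

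In [PA] this deduction takes three arguments. A lexicographic induction on families of sets extends the equations to all connected up-sets. An induction on depth computes the weights on loop-free subposets. Finally, an extremal choice of loop yields a contradiction. A further argument, using maximum-weight spanning trees and Kruskal's algorithm, leads from junction trees back to the minimal graph.

In this paper Lemma 5 replaces all four arguments. Each component of the set of ancestors of a region is an *intersection* of tested sets, and all *unions* of those sets are tested too. Inclusion–exclusion therefore gives the weights directly, and a count of vertices and edges finishes the deduction. No loop is ever examined.

Several ingredients are due to others. The test distributions, the contraction in Proposition 2 and the use of analyticity come from [PA], whose lexicographic induction also uses two-set inclusion–exclusion at each step. Testing weights on perfectly correlated variables appears in (Yedidia et al., 2002); see also (Welling et al., 2005). The gluing of marginals along a junction tree and the resulting entropy formula are classical (Vorob'ev, 1962; Lee, 1987; Cowell et al., 1999), and we reprove what we need. Recovering a signed measure from its values on unions is familiar from (Yeung, 1991), and related counts of components are known for chordal graphs (McKee, 1993; Dohmen, 2010). Later accounts of exactness on tree-like structures include (Pelizzola, 2005) and (Peltre, 2020). For the generic converse we know of no earlier proof other than that of Pakzad and Anantharam.

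Sections 2 and 3 fix the notation and define the method. Section 4 contains the proof, and the theorem is stated there in three parts: Theorem 6, Corollary 7 and Theorem 8. No result of [PA] is assumed. Beyond elementary properties of entropy and of forests, we use one outside fact, also used in [PA]: a real analytic function on a connected open subset of $\mathbb R^l$ is either identically zero or nonzero almost everywhere (Mityagin, 2015).

## 2 Problem Setup

Let $\mathbf x=(x_i)_{i\in[N]}$, where each $x_i$ ranges over a finite set with at least two elements. Let $R_0$ be a collection of nonempty sets with union $[N]$. Nonnegative kernels $\alpha^0_r$ whose product is not identically zero define the distribution

$$B(\mathbf x)=\frac1Z\prod_{r\in R_0}\alpha_r^0(\mathbf x_r).\tag{1}$$

Let $R$ be a collection of nonempty sets, called *regions*, with the same maximal members as $R_0$.[^1] Write the product in (1), in any way, as $\prod_{r\in R}\alpha_r(\mathbf x_r)$ with $\alpha_r\ge0$. Distributions of the form (1) are called *$R$-decomposable*. The quantities sought are $Z$ and the marginals $B_r$, $r\in R$.

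For $t,s\subseteq[N]$ put

$$\mathcal F(t)=\{r\in R: r\supseteq t\},\qquad \mathcal A(t)=\{r\in R:r\supsetneq t\},\qquad \mathcal M(s)=\{r\in R:r\cap s\ne\emptyset\}.$$

Thus $\mathcal A(\emptyset)=R$, and $\mathcal M(s)=\bigcup_{i\in s}\mathcal F(i)$, where $\mathcal F(i):=\mathcal F(\{i\})=\mathcal M(\{i\})$. The members of $\mathcal A(r)$ are the *ancestors* of $r$, and the minimal ones are its *parents*. An *up-set* is a subset of $R$ that contains the ancestors of all its members.

A nonempty set $W\subseteq R$ is *connected* if any two of its members are linked by a sequence in $W$ whose consecutive terms are comparable under inclusion. For up-sets this is connectivity in the Hasse diagram. The components of an up-set are again up-sets.

As in [PA, Section 4.1], we assume throughout that $R$ is *totally connected*: for every $t\neq\emptyset$, the set $\mathcal F(t)$ is connected or empty. This holds, for example, when $R$ is closed under nonempty intersections.

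[^1]: An empty region has zero entropy, so its weight could never be unique. Admitting one changes neither the minimization problem nor the loops of the minimal graph, which only gains a vertex with one edge to each component.

## 3 Kikuchi Approximation Method

For real weights $k=(k_r)_{r\in R}$ and $W\subseteq R$, write $k(W)=\sum_{r\in W}k_r$. The *overcounting factors* $c$ are the unique solution of the triangular system

$$c(\mathcal F(r))=1\qquad(r\in R).$$

Let $\Delta_R^K$ be the set of families $b=(b_r)_{r\in R}$ of distributions such that $b_r$ is the marginal of $b_u$ whenever $r\subseteq u$. Let $\Delta_R\subseteq\Delta_R^K$ consist of the families of marginals of joint distributions. With $H$ denoting entropy and $0\log0=0$, define

$$U(b)=-\sum_{r\in R}\sum_{\mathbf x_r}b_r(\mathbf x_r)\log\alpha_r(\mathbf x_r),\qquad H_k(b)=\sum_{r\in R}k_rH(b_r),\qquad F_R^K=U-H_c.\tag{2}$$

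The value $U=+\infty$ is permitted. The Kikuchi method minimizes $F_R^K$ over $\Delta_R^K$. It reports the minimum as its estimate of $-\log Z$, and the minimizer as its estimate of $(B_r)$.

We apply the functionals in (2) to a joint distribution $P$ through its marginals. Taking logarithms in (1) gives

$$U(P)-H(P)=\mathrm{KL}(P\|B)-\log Z,\tag{3}$$

where the divergence $\mathrm{KL}(P\|B)$ is nonnegative and vanishes only for $P=B$.

## 4 Graphical Representations and Exactness

**Definition.** Let $p(r)$ be the number of components of $\mathcal A(r)$. A *minimal graph* $S_R$ has vertex set $R$, and is obtained by joining each region $r$ to one parent in each of these $p(r)$ components. A *loop* is an undirected cycle. □

This is the graph of [PA], where one parent is kept from each class of the equivalence relation generated by having a common ancestor. Indeed, equivalent parents lie in one component of $\mathcal A(r)$. Conversely, given a sequence linking two parents in $\mathcal A(r)$, choose a parent of $r$ inside each term. Consecutive choices are equal or have a common ancestor.

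Fix any choice of $S_R$.

**Lemma 1.** *An up-set $W$ is connected if and only if it induces a connected subgraph of $S_R$. In particular, $R$ and $S_R$ have the same components.*

*Proof.* Edges of $S_R$ join comparable regions, which gives the "if" part. For the converse, use induction on $|W|$, and let $r\in W$. Each component of $\mathcal A(r)$ is a smaller connected up-set, so it is connected in $S_R$, and $r$ has an edge into it. Hence any two comparable members of $W$ are joined by a path of $S_R$ inside $W$. □

### 4.1 Connection with Junction Trees

**Definition.** A tree whose vertices are sets is a *junction tree* if, for each $i$, the vertices containing $i$ form a subtree. We call $R_0$ *loop-free* if its maximal members can be put on a junction tree, and *loopy* otherwise. □

**Proposition 2.** *If $S_R$ has no loops, then $R_0$ is loop-free.*

*Proof.* Extend the forest $S_R$ to a tree by adding edges. Lemma 1, applied to each $\mathcal F(i)$, shows that this is a junction tree. If a vertex $r$ is contained in another vertex, then its neighbour on the path to that vertex also contains $r$. Contracting $r$ into this neighbour leaves a junction tree. Repeat until only the maximal regions remain. □

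**Proposition 3.** *If $R_0$ is loop-free, there are weights $k$ such that:*

*A) every $b\in\Delta_R^K$ is the family of marginals of a distribution $\hat b$ with $H(\hat b)=H_k(b)$;*

*B) $H(B)=H_k(B)$ for every $R$-decomposable $B$.*

*Proof.* Take a junction tree on the maximal regions. We first show that, for each edge $mm'$, the set $\sigma=m\cap m'$ is empty or a region. Let $V\supseteq m$ and $V'\supseteq m'$ be the unions of the vertices on the two sides of the edge. Then $V\cap V'=\sigma$, and every region lies in $V$ or in $V'$. If $\sigma\ne\emptyset$, a sequence linking $m$ to $m'$ in $\mathcal F(\sigma)$ has two consecutive terms lying in $V$ and $V'$ respectively. The smaller of them lies in $V\cap V'$ and contains $\sigma$, so it equals $\sigma$.

List the vertices as $m_1,\dots,m_n$, each after the first being adjacent to an earlier one. Put $\sigma_j=m_j\cap(m_1\cup\dots\cup m_{j-1})$. For $j>1$ this is the intersection of $m_j$ with its earlier neighbour. Set

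$$k_r=\#\{j:m_j=r\}-\#\{j:\sigma_j=r\}.$$

For every distribution $P$, the chain rule and the fact that conditioning reduces entropy give

$$H(P)=\sum_jH(\mathbf x_{m_j}\mid\mathbf x_{m_1},\dots,\mathbf x_{m_{j-1}})\le\sum_jH(\mathbf x_{m_j}\mid\mathbf x_{\sigma_j})=H_k(P).\tag{4}$$

Part A): For $j=1,\dots,n$ in turn, draw $\mathbf x_{m_j\setminus\sigma_j}$ from $b_{m_j}(\,\cdot\mid\mathbf x_{\sigma_j})$. By induction and consistency with the earlier neighbour, $\mathbf x_{\sigma_j}$ has law $b_{\sigma_j}$ (trivial if $\sigma_j=\emptyset$). So the draw is almost surely defined, and $\mathbf x_{m_j}$ has law $b_{m_j}$. Every region lies in some $m_j$, so the resulting distribution $\hat b$ has marginals $b$. Each draw depends on the past only through $\mathbf x_{\sigma_j}$, so (4) is an equality for $\hat b$.

Part B): Let $\hat B$ be built in this way from the marginals of $B$. Then $U(\hat B)=U(B)<\infty$, so (3) gives $H(\hat B)\le H(B)$. Hence

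$$H(B)\le H_k(B)=H(\hat B)\le H(B).\qquad\square$$

### 4.2 Necessary and Sufficient Conditions for Exactness

We begin with the test distributions of [PA].

**Lemma 4.** *Let $\mathcal M(s)$ be connected, and let the configurations $\mathbf y,\mathbf z$ differ exactly on $s$. Then the kernels $\alpha_r^0=1(\mathbf x_r\in\{\mathbf y_r,\mathbf z_r\})$, $r\in R_0$, satisfy*

$$H(B)-H_k(B)=\bigl(1-k(\mathcal M(s))\bigr)\log2\qquad\text{for all weights }k.\tag{5}$$

*Proof.* Suppose $B(\mathbf x)>0$. Each $r\in R$ lies in a member of $R_0$, so $\mathbf x_r=\mathbf y_r$ or $\mathbf x_r=\mathbf z_r$. Outside $\mathcal M(s)$ both alternatives hold. On $\mathcal M(s)$ exactly one holds. It is the same one for comparable regions, and hence throughout $\mathcal M(s)$. Thus $B$ is uniform on $\{\mathbf y,\mathbf z\}$, and $H(B_r)$ is $\log2$ for $r\in\mathcal M(s)$ and zero otherwise. □

The next lemma is the main step.

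**Lemma 5.** *Suppose $k(\mathcal M(s))=1$ whenever $\mathcal M(s)$ is connected. Then $k_r=c_r=1-p(r)$ for all $r\in R$, and $S_R$ has no loops.*

*Proof.* Let $W_1,\dots,W_n$, with $n\ge1$, be connected sets of the form $\mathcal M(s)$ that have a common member. Every nonempty union of them is again connected and of this form. By inclusion–exclusion,

$$k\Bigl(\bigcap_{j=1}^nW_j\Bigr)=\sum_{\emptyset\ne J\subseteq\{1,\dots,n\}}(-1)^{|J|-1}\,k\Bigl(\bigcup_{j\in J}W_j\Bigr)=\sum_{J\neq\emptyset}(-1)^{|J|-1}=1.\tag{6}$$

Applying this to $\mathcal F(r)=\bigcap_{i\in r}\mathcal F(i)$ gives $k(\mathcal F(r))=1$ for every region $r$. Hence $k=c$.

Now let $t\in R\cup\{\emptyset\}$, let $C$ be a component of $\mathcal A(t)$, and put $s=\bigl(\bigcup_{u\in C}u\bigr)\setminus t$. We claim that

$$C=\mathcal M(s)\cap\bigcap_{i\in t}\mathcal F(i).\tag{7}$$

Each member of $C$ strictly contains $t$, so it belongs to the right side. Conversely, suppose a region $u\supseteq t$ contains some $j\in s$. Then $\mathcal F(t\cup\{j\})$ is a connected subset of $\mathcal A(t)$ that contains $u$ and meets $C$. So $u\in C$, proving (7).

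The set $\mathcal M(s)=\bigcup_{j\in s}\mathcal F(j)$ is connected, because it contains $C$ and each of these connected sets $\mathcal F(j)$ meets $C$. Therefore (6) applies to (7), and $k(C)=1$.

Thus $k(\mathcal A(t))$ is the number of components of $\mathcal A(t)$. For $t=r\in R$ this gives

$$k_r=k(\mathcal F(r))-k(\mathcal A(r))=1-p(r).$$

For $t=\emptyset$ it gives, by Lemma 1,

$$\#\text{components of }S_R=k(R)=|R|-\sum_{r\in R}p(r)=\#\text{vertices}-\#\text{edges}.$$

A graph satisfying this equation is a forest. □

We can now read off the three parts of the theorem. The first is [PA, Theorem 13]. By Lemma 1, connectivity in its statement may equally be taken in $S_R$, as it is there.

**Theorem 6.** *For real weights $k$ on a totally connected poset $R$, the following are equivalent:*

*(i) $H(B)=H_k(B)$ for every $R$-decomposable $B$.*

*(ii) $k(\mathcal M(s))=1$ whenever $\mathcal M(s)$ is connected.*

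*(iii) $k(W)=1$ for every connected up-set $W$.*

*(iv) $k=c$, and $S_R$ has no loops.*

*(v) $k=c$, and $R_0$ is loop-free.*

*In particular, $S_R$ has no loops if and only if $R_0$ is loop-free (cf. [PA, Propositions 8 and 9]).*

*Proof.* Lemma 4, Lemma 5 and Proposition 2 give (i) ⇒ (ii) ⇒ (iv) ⇒ (v). If (v) holds, Proposition 3 supplies some weights satisfying (i). By the implications just proved these weights equal $c$, so (i) holds for $k$.

Condition (ii) is a special case of (iii). Conversely, assume (ii). By Lemmas 1 and 5, a connected up-set $W$ induces a tree in $S_R$. This tree has $\sum_{r\in W}p(r)$ edges, so $k(W)=|W|-\sum_{r\in W}p(r)=1$. □

The second part is [PA, Theorem 11A and Corollary 12].

**Corollary 7.** *If $R_0$ is loop-free, then $\Delta_R^K=\Delta_R$. Moreover, for all kernels the minimum of $F_R^K$ over $\Delta_R^K$ is $-\log Z$, and $(B_r)_{r\in R}$ is the unique minimizer.*

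*Proof.* Proposition 3A gives $\Delta_R^K=\Delta_R$. By Theorem 6 the weights in that proposition are $c$. So for $b\in\Delta_R^K$, equation (3) gives

$$F_R^K(b)=U(\hat b)-H(\hat b)=\mathrm{KL}(\hat b\|B)-\log Z\ge-\log Z.$$

Equality forces $\hat b=B$, and hence $b=(B_r)$. For this $b$ equality does hold, by Proposition 3B and (3). □

For the converse we allow the kernels to have prescribed zeros. For each $r\in R_0$, fix a set $Z_r$ of values of $\mathbf x_r$ at which $\alpha_r^0$ must vanish. Call $\mathbf x$ *allowed* if $\mathbf x_r\notin Z_r$ for all $r\in R_0$. The hypothesis of [PA, equation (20)] is:

$$\text{for each }s\subseteq[N],\text{ there are allowed configurations }\mathbf y,\mathbf z\text{ that differ exactly on }s.\tag{8}$$

This is automatic when all $Z_r$ are empty, so the next statement contains both Theorems 14 and 15 of [PA]. The $l$ unconstrained kernel entries carry Lebesgue measure.

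**Theorem 8.** *Suppose $R_0$ is loopy and (8) holds. Then $F_R^K(B)\ne-\log Z$ for almost every choice of the unconstrained entries. Consequently, the kernels for which the Kikuchi method returns both the true marginals and the true value $-\log Z$ form a set of measure zero.*

*Proof.* By (3), the error in question is

$$f:=F_R^K(B)+\log Z=H(B)-H_c(B).$$

It is continuous on the part of $[0,\infty)^l$ where $Z>0$. It is analytic on $(0,\infty)^l$, since there each $B(\mathbf x)$ and each $B_r(\mathbf x_r)$ is either identically zero or a positive rational function.

By Theorem 6, some connected $\mathcal M(s)$ has $c(\mathcal M(s))\ne1$. Choose $\mathbf y,\mathbf z$ for this $s$ by (8). The kernels of Lemma 4 then have the prescribed zeros, and $f\ne0$ at these kernels by (5). By continuity, $f$ is not identically zero on $(0,\infty)^l$, so its zero set there has measure zero. The boundary of the orthant also has measure zero. □
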